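\documentclass[pre,preprint,nofootinbib,floatfix]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\re}{Re}

\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bE}{\bar{\mathcal{E}}}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\tB}{\widetilde{B}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\vrho}{\bm{\rho}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vm}{\bm{m}}
\newcommand{\vn}{\bm{n}}

\begin{document}

\title{Can Edge-Dependent Penalties Speed Up Distributed ADMM?}
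\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fran\c ca and Bento found the best convergence rate of distributed
over-relaxed ADMM for the quadratic consensus problem on a graph, when all
messages share one penalty parameter. It is
$1-\sqrt{2\delta}+\mathcal{O}(\delta)$, where $\delta$ is the spectral gap of
the random walk. We optimize over a separate penalty for every message. On
every bridgeless graph, and on every graph of minimum degree at least three,
the optimal convergence time is still of order $\delta^{-1/2}$. On
$3$-edge-connected graphs a single penalty is optimal within a factor
$4+o(1)$, and the constant in our lower bound is exact. The asymptotic rate
obeys the same limit up to fine tuning: any penalty profile can exceed the
limit by a factor $\Lambda$ only on a set of overall scales of logarithmic
measure $\mathcal{O}(e^{-2\Lambda})$. This exponential law is sharp in order
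on rings, where tuned penalties improve the rate from $1-o(1)$ to $1/3$.
Trees attached to the graph can be made to cost nothing. The proofs combine a
trade-off between potentials and circulations, obtained from cycle covers,
with potential theory in the complex penalty plane.
\end{abstract}

\maketitle

\section{Introduction}

A distributed implementation of the Alternating Direction Method of
Multipliers (ADMM) \cite{Boyd} attaches a penalty parameter to each
constraint that ties a local copy of a variable to the variable itself. These
penalties need not be equal, and on a poorly connected network it is natural
to choose them edge by edge. For random walks the analogous operation is very
effective, since reweighting the edges can raise the spectral gap by a
polynomial factor \cite{BDX,OZ}. This paper asks how much it can achieve for
ADMM.

Let $\G=(\V,\E)$ be a finite connected simple graph with at least one edge,
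and let $L$ be its Laplacian. The test problem is
\begin{equation}\label{eq:problem}
\min_{\vz\in\mathbb{R}^{\V}}\ \frac12\,\vz^\top L\vz,
\qquad \vz^\top L\vz=\sum_{\{i,j\}\in\E}(z_i-z_j)^2 .
\end{equation}
Write $\delta\in(0,2]$ for one minus the second largest eigenvalue of the
simple random walk on $\G$. The main theorem of Fran\c ca and Bento \cite{FB}
concerns graphs with an even cycle and conductance at most $1/2$. It states
that the best asymptotic rate over \emph{one} penalty and one relaxation
parameter is
\begin{equation}\label{eq:FB}
\bar\tau(\delta)=\Big(1+2\sqrt{\delta/(2-\delta)}\Big)^{-1}
=1-\sqrt{2\delta}+\mathcal{O}(\delta).
\end{equation}
(We put $\bar\tau(\delta)=1/3$ for $\delta\ge1$.) They deduce that ADMM gains
a square root over Gradient Descent (GD), and not much more. Their earlier
paper \cite{FBlift}, which conjectured this speedup, defines the algorithm
with a vector $\vrho$ of $2|\E|$ penalties. The analysis behind
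\eqref{eq:FB} does not extend to that family, because the spectrum of ADMM is
then no longer a function of the spectrum of the walk.

We measure the speed of the full family in two ways. Let
$\tau_A(\vrho,\gamma)$ be the asymptotic rate with penalties $\vrho$ and
relaxation parameter $\gamma\in(0,2]$. The optimal rate at tolerance
$\eta\ge0$ is
\begin{equation}\label{eq:robust}
\tau_A^\star(\eta)\equiv\inf_{\vrho}\ \sup_{|\log\kappa|\le\eta}\
\inf_{\gamma}\ \tau_A(\kappa\vrho,\gamma).
\end{equation}
Thus $\tau_A^\star(0)$ is the plain optimum. For $\eta>0$ the ratios between
the penalties can still be set exactly, but the rate has to survive a small
change of their common scale, or equivalently of the scale of the objective.
The second measure is the optimal convergence time $\HH^\star$, defined in
Section~\ref{sec:admm}. Up to absolute constants, it is the least number of
iterations in which some choice of $(\vrho,\gamma)$ halves every error.

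Our results are simplest for $3$-edge-connected graphs. For these, as
$\delta\to0$,
\begin{equation}\label{eq:intro}
1-\tau_A^\star(\eta)\le\big(1+o(1)\big)\,
\frac{1+\log(1+2/\eta)}{2}\,\sqrt{2\delta},
\qquad
\frac{1-o(1)}{2\sqrt{2\delta}}\le\HH^\star\le\frac{2+o(1)}{\sqrt{2\delta}} .
\end{equation}
For example, at a tolerance of one percent no choice of penalties improves
$1-\bar\tau(\delta)$ by more than a factor $3.16+o(1)$. With other absolute
constants, \eqref{eq:intro} holds whenever each vertex lies on a cycle or has
degree at least three. Neither the tolerance nor the hypothesis on the graph
can be dropped: $\tau_A^\star(0)\le1/3$ on every ring, and
$\tau_A^\star(\eta)=0$ on every tree.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:admm}
sets up the algorithm. In Section~\ref{sec:scales} we isolate two time scales
of ADMM and show that the topology bounds their product from below. In
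Section~\ref{sec:optimal} we derive the optimal rate and time and give the
extremal examples. Section~\ref{sec:gd} compares ADMM with GD. All proofs are
in the appendices.

\section{Related Work}\label{sec:related}

The closest work is \cite{FB}, which is reviewed in \cite{FBsurvey}. Message
passing ADMM with unequal penalties appears in \cite{Derbinsky,FBlift}.
Several papers select such penalties for strongly convex problems. Teixeira
et al.\ \cite{Teixeira} optimize the edge weights under the requirement that
the penalty matrix be proportional to the Hessian. Giselsson and Boyd
\cite{GB} choose a metric by optimizing a rate bound, and Ma et al.\
\cite{Ma} analyze decentralized ADMM on weighted graphs. Adaptive rules are
proposed in \cite{Song,Xu}. These papers construct good penalties, whereas
our main task is to limit what all penalties can do.

On trees, suitable penalties are known to give finite termination for
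quadratic problems with costs at the vertices, both for the primal--dual
method of multipliers \cite{Zhang} and for consensus ADMM \cite{Sinha}. Our
statement on trees is in the same spirit. Sinha and de Sturler \cite{Sinha}
also give a lower bound valid for all penalties, based on the distance that
information must travel. A distance bound cannot detect a bottleneck. The
barbell graph formed by two cliques of size $k$ has diameter three, while we
obtain $\HH^\star=\Theta(k)$. Likewise, the square root limits for lifted
Markov processes \cite{CLP,EL} refer to a fixed base chain, and unequal
penalties change the base chain. We know of no earlier bound in terms of the
spectral gap of $\G$ that holds for all penalties.

Several of our ideas have precedents. The operator $X$ of
Lemma~\ref{lem:block} is a partial inverse in the sense of Spingarn
\cite{Spingarn}, and circuit models of splitting methods are developed in
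\cite{Circuits}. Bounding a relaxation time through the inverse of the
generator is a device used in \cite{EL}. The trade-off between gain and
tolerance resembles the Bode--Fano limit on impedance matching \cite{Fano}.
Our ring example is a discrete counterpart of the $1/x$ damping of Castro and
Cox \cite{CC} (see also \cite{FHS}) and of optimal interface conditions in
domain decomposition \cite{Nataf}. Apart from textbook facts, the proofs use
two published theorems, the cycle cover theorem of Bermond, Jackson and Jaeger
\cite{BJJ} and Vesentini's theorem \cite{Vesentini}. Each is stated where it
is used.

\section{Distributed ADMM with One Penalty per Message}\label{sec:admm}

Messages travel along the edges $\bE=\{(e,i):e\in\E,\ i\in e\}$ of the factor
graph of \eqref{eq:problem}. Each $(e,i)$ has a penalty $\rho_{ei}>0$. For a
vertex $i$ and an edge $e=\{i,j\}$ define
\begin{equation}
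w_i=\sum_{e\ni i}\rho_{ei},\qquad
\frac1{h_e}=\frac1{\rho_{ei}}+\frac1{\rho_{ej}} .
\end{equation}
In sums over edges, $i$ and $j$ always denote the ends of $e$. Fix an
orientation of each edge, and let $(S\vz)_{ei}=z_i$ and
$(\partial\vx)_e=x_{ei}-x_{ej}$. The updates are
\begin{equation}
\begin{aligned}
\vx^{t+1}&=\argmin_{\vx}\Big\{\sum_{e\in\E}(\partial\vx)_e^2
 +\sum_{(e,i)\in\bE}\rho_{ei}(x_{ei}-n^t_{ei})^2\Big\},\\
\vm^{t+1}&=\gamma\vx^{t+1}+\vu^t,\qquad
z_i^{t+1}=(1-\gamma)z_i^t+\frac1{w_i}\sum_{e\ni i}\rho_{ei}m^{t+1}_{ei},\\
\vu^{t+1}&=\vm^{t+1}+(1-\gamma)S\vz^t-S\vz^{t+1},\qquad
\vn^{t+1}=S\vz^{t+1}-\vu^{t+1}.
\end{aligned}
\end{equation}

We give $\mathbb{R}^{\bE}$ the inner product
$\langle\vx,\vy\rangle=\sum\rho_{ei}x_{ei}y_{ei}$, and $\mathbb{R}^{\E}$ the
standard one. Norms and adjoints refer to these, and the spaces are
complexified when needed. Let $B$ be the orthogonal projection onto the range
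of $S$, and put $B^\perp=I-B$, $\hQ=\partial^*\partial$ and
$A=(I+\hQ)^{-1}$. Note that
\begin{equation}\label{eq:dd}
\partial\partial^*=\diag(1/h_e).
\end{equation}
If $B\vu^0=\bm0$, the updates reduce to $\vn^{t+1}=T_A\vn^t$ with
$T_A=I-\gamma(A+B-2BA)$ \cite[Theorem 1]{FBlift}. Equivalently,
\begin{equation}\label{eq:TA}
T_A=\Big(1-\frac\gamma2\Big)I+\frac\gamma2M,\qquad M=\tB\tA,\qquad
\tB=2B-I,\qquad \tA=(I-\hQ)(I+\hQ)^{-1}.
\end{equation}
Here $\tB$ is a self-adjoint involution and $\tA$ is a self-adjoint
contraction, so $\|T_A\|\le1$. Both fix the constant vector $\bm1$, and
therefore preserve the space of errors $\K=\bm1^\perp$. With $\spr$ denoting
the spectral radius, define
\begin{equation}
\tau_A(\vrho,\gamma)=\spr(T_A|_{\K}),\qquad
\HH(\vrho,\gamma)=\sup_{\vv\in\K,\ \|\vv\|=1}\ \sum_{t\ge0}\|T_A^t\vv\|^2,
\qquad \HH^\star=\inf_{\vrho,\gamma}\HH .
\end{equation}
The rate $\tau_A$ is the second largest modulus of an eigenvalue of $T_A$,
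which is the quantity minimized in \cite{FB}. The time satisfies
$\HH\ge(1-\tau_A^2)^{-1}$, with equality when $T_A$ is normal. Since
$(t+1)\|T_A^t|_{\K}\|^2\le\HH$, every error is halved within $4\HH$
iterations. Conversely, if every error is halved in $t$ iterations, then
$\HH\le4t/3$.

\section{Computing the Time Scales of ADMM}\label{sec:scales}

For nonnegative vertex weights $w$ let
$\Var_w(\vz)=\min_\xi\sum_iw_i|z_i-\xi|^2$. A \emph{circulation} is a flow
$J\in\mathbb{R}^{\E}$ that is conserved at every vertex. The two time scales
are
\begin{equation}\label{eq:ab}
a=\max_{\vz\text{ nonconstant}}\frac{\Var_w(\vz)}{\vz^\top L\vz},
\qquad
b=\max_{J\ne0\text{ circulation}}\frac{\sum_eJ_e^2/h_e}{\sum_eJ_e^2},
\end{equation}
with $b=0$ on a tree. It helps to picture a circuit with a capacitor $w_i$ at
each vertex, and a unit resistor in series with an inductor $1/h_e$ on each
edge. Then $a$ is the time needed to equalize the potentials, and $b$ is the
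time needed for a circulating current to die out.

Split $\K=\K_1\oplus\K_2$ into the primal part
$\K_1=\K\cap\operatorname{ran}B$ and the dual part $\K_2=\ker B$. The next
two lemmas are proved in Appendix~\ref{app:block}.

\begin{lemma}\label{lem:block}
The operator $I-M$ is invertible on $\K$, and
\begin{equation}
2(I-M)^{-1}=I+X,\qquad
X=\begin{pmatrix}X_1&-Y^*\\ Y&X_2\end{pmatrix},
\end{equation}
where $X_1$ and $X_2$ are positive semidefinite and
\begin{equation}\label{eq:norms}
\|X_1\|=a,\qquad \|X_2\|=b,\qquad
1+\|Y\|^2=\max_{\vz\text{ nonconstant}}
\frac{\sum_e(z_i-z_j)^2/h_e}{\sum_i(L\vz)_i^2/w_i}.
\end{equation}
Replacing $\vrho$ by $\kappa\vrho$ replaces $(X_1,X_2,Y)$ by
$(\kappa X_1,X_2/\kappa,Y)$.
\end{lemma}

\begin{lemma}\label{lem:time}
For all $\vrho$ and all $\gamma\in(0,2]$,
\begin{equation}
\frac{1+\max\{a,b\}}{2\gamma}\le\HH(\vrho,\gamma)\le
\frac{\max\{a,b\}}{2\gamma}+\frac{1+\|Y\|^2}{\gamma(2-\gamma)},
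\end{equation}
where the right side is $+\infty$ at $\gamma=2$.
\end{lemma}

Large penalties make $a$ large and small penalties make $b$ large. The
product $ab$ depends only on the ratios between the penalties. With equal
penalties it is $2/\delta$ on any graph that has a cycle. The question is
whether other ratios make it much smaller.

Assume that $\G$ has a cycle. Let $\E_c$ be the set of edges that lie on
cycles, that is, the edges that are not bridges. Let $d_i$ be the degree of
$i$, and $d^c_i$ its degree in $\E_c$. The spectral gap $\delta$ and the
\emph{cycle gap} $\delta_c$ are given by
\begin{equation}
\frac1\delta=\max_{\vz\text{ nonconstant}}\frac{\Var_d(\vz)}{\vz^\top L\vz},
\qquad
\frac1{\delta_c}=\max_{\vz\text{ nonconstant}}
\frac{\Var_{d^c}(\vz)}{\vz^\top L\vz}.
\end{equation}
Call two edges of $\E_c$ \emph{in series} if they lie on exactly the same
cycles, and let $\ell$ be the largest size of a class of this equivalence
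relation. Throughout the paper,
\begin{equation}\label{eq:C}
C\equiv\min\Big\{40,\ \big(1-4\ell\sqrt{2\delta_c}\big)_+^{-1/2}\Big\}.
\end{equation}
Two distinct edges in series form a cut. Hence a $3$-edge-connected graph has
$\ell=1$, $\delta_c=\delta$ and $C=1+\mathcal{O}(\sqrt\delta)$. The following
inequality is our main combinatorial result. Its proof is in
Appendix~\ref{app:product}.

\begin{theorem}[Potentials against circulations]\label{th:product}
If $\G$ has a cycle, then every choice of penalties satisfies
\begin{equation}
ab\ge\frac{2}{C^2\,\delta_c}.
\end{equation}
\end{theorem}

On $3$-edge-connected graphs, equal penalties therefore minimize $ab$ up to a
factor $1+\mathcal{O}(\sqrt\delta)$. To cover other graphs, recall that the
\emph{core} of $\G$ is what remains after vertices of degree one are deleted
repeatedly. Let $\delta_0$ be the spectral gap of the core. The next lemma is
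also proved in Appendix~\ref{app:product}.

\begin{lemma}\label{lem:gaps}
If $\G$ has a cycle, then $\delta\le\delta_0\le\delta_c\le2$. If the core is
bridgeless, then $\delta_c=\delta_0$. If each vertex of the core lies on a
cycle or has degree at least three in the core, then
$\delta_c\le48\,\delta_0$.
\end{lemma}

\section{Optimal Convergence over All Penalties}\label{sec:optimal}

Lemma~\ref{lem:time} and Theorem~\ref{th:product} bound the convergence time
from below. The asymptotic rate is harder, because $X$ is not normal and its
spectral radius can be far smaller than its norm. We get around this by
letting the scale $\kappa$ be complex. The distance from the spectrum of $M$
to the line $\re\lambda=1$ is a superharmonic function of $\kappa$, and its
behaviour at $\kappa=\infty$ and $\kappa=0$ is controlled by $a$ and $b$.
This leads to the following result, proved in Appendix~\ref{app:rate}.

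\begin{theorem}[Limit on the convergence rate]\label{th:rate}
Assume that $\G$ has a cycle, and let $\vrho$ be arbitrary.
\begin{enumerate}
\item[(i)] Let $\Lambda>1/2$. The set of real numbers $\log\kappa$ such that
\begin{equation}\label{eq:gain}
1-\tau_A(\kappa\vrho,\gamma)>\Lambda\,C\sqrt{2\delta_c}
\quad\text{for some }\gamma\in(0,2]
\end{equation}
has Lebesgue measure at most $4/(e^{2\Lambda-1}-1)$.
\item[(ii)] Order the numbers $h_e$ as $h_{(1)}\le h_{(2)}\le\dotsb$. For
every $\gamma\in(0,2]$,
\begin{equation}\label{eq:pointwise}
1-\tau_A(\vrho,\gamma)\le2\,\frac{h_{(|\V|)}}{h_{(1)}}\,C\sqrt{2\delta_c}.
\end{equation}
\end{enumerate}
\end{theorem}

Part (ii) has no exceptional scales. Its ratio equals one as soon as $|\V|$
edges share the smallest value of $h_e$, as happens for every translation
invariant choice of penalties on a torus.

Adding the matching constructions gives our main theorem. Its proof is in
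Appendix~\ref{app:main}.

\begin{theorem}[Optimal rate and time for ADMM]\label{th:main}
If $\G$ has a cycle, then $\tau_A^\star(0)\le\bar\tau(\delta_0)$, and for
every $\eta>0$,
\begin{gather}
\frac{e^{-2\eta}}{4}\sqrt{2\delta_0}\ \le\ 1-\tau_A^\star(\eta)\ \le\
\frac{1+\log(1+2/\eta)}{2}\,C\sqrt{2\delta_c},\label{eq:mainrate}\\
\frac{1}{2C\sqrt{2\delta_c}}\ \le\ \HH^\star\ \le\
3+\frac{2}{\sqrt{2\delta_0}}.\label{eq:maintime}
\end{gather}
When $\G$ equals its core, equal penalties suffice for the left side of
\eqref{eq:mainrate} and the right side of \eqref{eq:maintime}. If $\G$ is a
tree, then $\HH^\star=1$ and $\tau_A^\star(\eta)=0$ for all $\eta\ge0$.
\end{theorem}

By Lemma~\ref{lem:gaps}, this determines $\HH^\star$, and
$1-\tau_A^\star(\eta)$ at any fixed $\eta>0$, up to constant factors whenever
every vertex of degree two in the core lies on a cycle. On all these graphs,
unequal penalties remove the cost of the attached trees and gain at most a
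constant factor beyond that.

\subsection{Examples}

Two families show that the bounds are sharp (see
Appendix~\ref{app:examples}). The \emph{prism} consists of two copies of the
complete graph $K_k$ joined by a perfect matching. It is $3$-edge-connected
for $k\ge3$.

\begin{theorem}[Sharpness]\label{th:examples}
\begin{enumerate}
\item[(i)] On the ring with $k\ge3$ vertices,
$\tau_A^\star(\eta)\le\frac13+\frac23\eta^{1/k}$ for $0\le\eta\le1$. In
particular $\tau_A^\star(0)\le1/3$, and
$1-\tau_A^\star(\eta)=\Theta\big(\sqrt\delta\,\log(1/\eta)\big)$ uniformly
for $e^{-k}\le\eta\le1/2$.
\item[(ii)] On the prism, $\HH^\star=(1+o(1))/(2\sqrt{2\delta})$ as
$k\to\infty$.
\end{enumerate}
\end{theorem}

The penalties in (i) are inversely proportional to the distance from a fixed
vertex. They have $h_{(|\V|)}/h_{(1)}=\Theta(k)$, so the ratio in
\eqref{eq:pointwise} cannot be replaced by a smaller power of itself.
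Table~\ref{tb:graphs} lists some convergence times.

\begin{table}[h]
\setlength{\tabcolsep}{8pt}
\begin{tabular}{lcccc}
\toprule
$\G$ & $\delta$ & $\delta_c$ & equal penalties & all penalties\\
\midrule
ring or torus of side $k$ & $k^{-2}$ & $k^{-2}$ & $k$ & $k$\\
two $K_k$ joined by an edge & $k^{-2}$ & $k^{-2}$ & $k$ & $k$\\
prism & $k^{-1}$ & $k^{-1}$ & $\sqrt k$ & $\sqrt k$\\
$K_k$ with a pendant path of length $k$ & $k^{-2}$ & $1$ & $k$ & $1$\\
\bottomrule
\end{tabular}
\caption{\label{tb:graphs}Orders of magnitude of the gaps and of the best
convergence time. The dimension of the torus is fixed. With equal penalties
the best time has order $\delta^{-1/2}$, by Lemmas~\ref{lem:time}
and~\ref{lem:uniform}.}
\end{table}

\section{Comparison with Gradient Descent}\label{sec:gd}

GD for problem \eqref{eq:problem} is the iteration
$\vz^{t+1}=(I-\alpha L)\vz^t$. With the best step size, its rate is
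$\tau_G^\star=(\lambda_+-\lambda_-)/(\lambda_++\lambda_-)$, where $\lambda_+$
and $\lambda_-$ are the largest and the smallest nonzero eigenvalue of $L$.
Let $\Delta=d_{\max}/d_{\min}$. The two-sided speedup theorem of \cite{FB}
extends to all penalties as follows (see Appendix~\ref{app:gd}).

\begin{theorem}[ADMM speedup with arbitrary penalties]\label{th:gd}
There are absolute constants $c_1,c_2>0$ with the following property. If each
vertex of $\G$ lies on a cycle or has degree at least three, then for
$0<\eta\le1$,
\begin{gather}
c_1(1-\tau_G^\star)\le\big(1-\tau_A^\star(\eta)\big)^2
\le c_2\,\Delta\log^2(2/\eta)\,(1-\tau_G^\star),\\
c_1(1-\tau_G^\star)\le(\HH^\star)^{-2}\le c_2\,\Delta\,(1-\tau_G^\star).
\end{gather}
\end{theorem}

\section{Final Remarks}

The square root law of \cite{FB} does not depend on the restriction to one
penalty. To pass information quickly through a bottleneck, ADMM needs small
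penalties in the bulk of the graph. Small penalties on cycles, however, leave
slowly decaying circulations in the dual variables. Theorem~\ref{th:product}
shows that no redistribution of the penalties avoids both effects.

Our bounds concern the fixed objective \eqref{eq:problem}, parameters that do
not change with time, and the full state $\vn^t$, which includes the dual
variables. The iterates converge to a $\vrho$-weighted average of the initial
messages. The limits on speed hold even though we allow any such average. The
constructions for rings and attached trees use this freedom, so they do not
compute the unweighted average.

Two questions remain open. We do not know whether
$1-\tau_A^\star(0)=\mathcal{O}(\sqrt\delta)$ on $3$-edge-connected graphs,
that is, whether the tolerance can be removed there. Also, when the core
contains long paths of bridges, $\delta_0$ can be much smaller than
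$\delta_c$, and Theorem~\ref{th:main} then leaves a gap.

\appendix

\section{Proof of Lemmas~\ref{lem:block} and~\ref{lem:time}}
\label{app:block}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Let $Q_{11},Q_{12},Q_{21},Q_{22}$ be the blocks of $\hQ$ on
$\K_1\oplus\K_2$. The elements of $\K_1$ are the vectors $\vv=S\vz$ with
$\sum_iw_iz_i=0$. They satisfy $\|\vv\|^2=\Var_w(\vz)$ and
$\langle\vv,\hQ\vv\rangle=\vz^\top L\vz$. Hence $Q_{11}$ is positive definite
and $\|Q_{11}^{-1}\|=a$.

Write $\vn\in\K$ as $\vn=(I+\hQ)\vx$ with $\vx\in\K$. Then
$M\vn=\tB(I-\hQ)\vx$, so
\begin{equation}\label{eq:cayley}
\tfrac12(I-M)\vn=B\hQ\vx+B^\perp\vx,\qquad
\tfrac12(I+M)\vn=B\vx+B^\perp\hQ\vx .
\end{equation}
Given $\vy\in\K$, the equation $\frac12(I-M)\vn=\vy$ has the unique solution
$\vx_2=\vy_2$, $\vx_1=Q_{11}^{-1}(\vy_1-Q_{12}\vy_2)$. Adding the two
identities in \eqref{eq:cayley} gives $\vn=(I+X)\vy$, with
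\begin{equation}
X_1=Q_{11}^{-1},\qquad Y=Q_{21}Q_{11}^{-1},\qquad
X_2=Q_{22}-Q_{21}Q_{11}^{-1}Q_{12}.
\end{equation}
Scaling $\vrho$ by $\kappa$ divides $\hQ$ by $\kappa$ and leaves $B$ and $\K$
unchanged, which proves the scaling rule.

Let $\Pi$ be the orthogonal projection of $\mathbb{R}^{\E}$ onto the
circulations. Its kernel is the space of gradients
$\partial(\operatorname{ran}S)=\partial\K_1$. For $\vy\in\K_2$, the Schur
complement $X_2$ therefore satisfies
\[
\langle\vy,X_2\vy\rangle=\min_{\vv\in\K_1}\|\partial(\vv+\vy)\|^2
=\|\Pi\partial\vy\|^2 .
\]
Since $\Pi\partial$ vanishes on $\operatorname{ran}S$, equation \eqref{eq:dd}
gives $\|X_2\|=\|\Pi\partial\|^2=\|\Pi\partial\partial^*\Pi\|=b$.

Finally, $YQ_{11}\vv=Q_{21}\vv$ shows that $1+\|Y\|^2$ is the maximum of
$\|\hQ\vv\|^2/\|B\hQ\vv\|^2$ over nonzero $\vv=S\vz\in\K_1$. By
\eqref{eq:dd}, the numerator is $\sum_e(z_i-z_j)^2/h_e$. Since
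$(B\hQ S\vz)_{ei}=(L\vz)_i/w_i$, the denominator is $\sum_i(L\vz)_i^2/w_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:time}]
Write $T=T_A|_{\K}$ and $\theta=\max\{a,b\}$. By Lemma~\ref{lem:block},
$(I-T)^{-1}=(I+X)/\gamma$.

For the lower bound we may assume $\HH<\infty$, so that $\spr T<1$. Choose a
unit vector $\vv$ in $\K_1$ or in $\K_2$ with
$\langle\vv,X\vv\rangle=\theta$. Then $\tB\vv=\pm\vv$. Also $T^*=\tB T\tB$ by
\eqref{eq:TA}. For $s\in\{t,t+1\}$ it follows that
\[
\langle\vv,T^{t+s}\vv\rangle=\pm\langle\tB T^t\vv,T^s\vv\rangle
\le\|T^t\vv\|^2 .
\]
Summing over $t$ and $s$ gives
$(1+\theta)/\gamma=\langle\vv,(I-T)^{-1}\vv\rangle\le2\HH$.

For the upper bound let $\gamma<2$ and $X_0=X_1\oplus X_2$. Write any
$\vv\in\K$ as $(I+X)\vy$. Then $T\vv=\vv-\gamma\vy$, and
\[
\|\vv\|^2-\|T\vv\|^2
=2\gamma\langle\vy,X_0\vy\rangle+\gamma(2-\gamma)\|\vy\|^2 .
\]
The operator $X-X_0$ is skew-adjoint with norm $\|Y\|$, so
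\[
\|\vv\|\le\sqrt{\theta\,\langle\vy,X_0\vy\rangle}+\sqrt{1+\|Y\|^2}\,\|\vy\|.
\]
The Cauchy--Schwarz inequality now gives
\[
\|\vv\|^2\le\Big(\frac\theta{2\gamma}
+\frac{1+\|Y\|^2}{\gamma(2-\gamma)}\Big)\big(\|\vv\|^2-\|T\vv\|^2\big).
\]
Apply this to each $T^t\vv$ and sum over $t$.
\end{proof}

\section{Proof of Theorem~\ref{th:product}}\label{app:product}

We first show that $h_e$ is at least $1/b$ on average, on any set of vertices
with a small boundary. We use the following theorem of Bermond, Jackson and
Jaeger \cite{BJJ}: \emph{every bridgeless graph has a list of cycles, with
repetitions allowed, that covers each edge exactly four times.}

\begin{lemma}\label{lem:cover}
Suppose that each edge of $F\subseteq\E$ lies on a cycle contained in $F$.
Then $b\sum_{e\in F}h_e\ge|F|$.
\end{lemma}
\begin{proof}
Testing \eqref{eq:ab} with the unit flow around a cycle $Z$ gives
$\sum_{e\in Z}1/h_e\le b|Z|$. Summing over a fourfold cover of $F$ gives
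$\sum_{e\in F}1/h_e\le b|F|$. The claim follows from
$|F|^2\le\sum_{e\in F}h_e\sum_{e\in F}1/h_e$.
\end{proof}

\begin{lemma}\label{lem:sets}
For $\cS\subseteq\V$, let $\E_c(\cS)$ be the set of edges of $\E_c$ with both
ends in $\cS$, and let $k$ be the number of edges of $\E_c$ with exactly one
end in $\cS$. Then
\begin{equation}\label{eq:sets}
b\sum_{e\in\E_c(\cS)}h_e\ \ge\ \frac12\sum_{i\in\cS}d^c_i-2\ell k .
\end{equation}
\end{lemma}
\begin{proof}
Let $F$ be the set of edges that lie on cycles of the graph
$(\cS,\E_c(\cS))$. Contracting $F$ turns this graph into a forest, whose
nodes we call old. Attach each of the $k$ boundary edges to the forest,
giving it a new leaf as its outer end. The result is a forest with
$|\E_c(\cS)|-|F|+k$ edges.

An old node is a set of vertices of $\G$, and the forest edges at that node
are exactly the edges of $\E_c$ leaving the set. Every cycle of $\G$ contains
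an even number of them, and each of them lies on some cycle of $\G$. Hence no
old node has degree one, and the two edges at a node of degree two are in
series. So the forest has exactly $k$ leaves, and at most $k$ nodes of degree
three or more. After the nodes of degree two are suppressed it has at most
$2k$ edges, each standing for at most $\ell$ original edges. Thus
$|\E_c(\cS)|-|F|+k\le2\ell k$.

Since $2|\E_c(\cS)|+k=\sum_{i\in\cS}d_i^c$, the right side of \eqref{eq:sets}
is at most $|F|$. Now apply Lemma~\ref{lem:cover}.
\end{proof}

\begin{lemma}\label{lem:levels}
We have $ab\ge(2/\delta_c)\big(1-4\ell\sqrt{2\delta_c}\big)$.
\end{lemma}
\begin{proof}
We may assume that the last factor is positive. Choose $\vz$ with
$\vz^\top L\vz=1$ and $\Var_{d^c}(\vz)=1/\delta_c$. Let $\xi$ be its
$w$-weighted mean, and put $y_i=(z_i-\xi)^2$ and $V=\sum_id^c_iy_i$. Then
$V\ge1/\delta_c$. Integrating \eqref{eq:sets} over the level sets
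$\cS=\{i:y_i>s\}$, $s>0$, gives
\[
b\sum_{e\in\E_c}h_e\min\{y_i,y_j\}\ge\frac V2-2\ell\sum_{e\in\E_c}|y_i-y_j|.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\sum_{e\in\E_c}|y_i-y_j|=\sum_{e\in\E_c}|z_i-z_j|\,|z_i+z_j-2\xi|
\le\sqrt{2V},
\end{equation}
and $\sqrt{2V}\le V\sqrt{2\delta_c}$. Since $\rho_{ei}+\rho_{ej}\ge4h_e$, we
also have $a\ge\sum_iw_iy_i\ge4\sum_{e\in\E_c}h_e\min\{y_i,y_j\}$. Together
these give $ab\ge2V(1-4\ell\sqrt{2\delta_c})$.
\end{proof}

Lemma~\ref{lem:levels} says nothing when $\ell$ is large. The next lemma
shows that $ab$ is then large for another reason.

\begin{lemma}\label{lem:series}
We have $ab\ge1$ and $\ell\le\pi\big(\sqrt{ab}+\tfrac12\big)$.
\end{lemma}
\begin{proof}
For any $\vz$ and $\xi$, the Cauchy--Schwarz inequality gives
$h_e(z_i-z_j)^2\le\rho_{ei}(z_i-\xi)^2+\rho_{ej}(z_j-\xi)^2$. Hence
\[
\sum_eh_e(z_i-z_j)^2\le\Var_w(\vz)\le a\,\vz^\top L\vz .
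\]
Apply this to the indicator of each component of $(\V,\E\setminus\E_c)$ and
add. Every edge of $\E_c$ joins two different components, since otherwise a
bridge would lie on a cycle. We obtain $\sum_{e\in\E_c}h_e\le a|\E_c|$, and
Lemma~\ref{lem:cover} with $F=\E_c$ gives $ab\ge1$.

Now let $e_0=\{i_0,j_0\}$ belong to a series class of size $\ell$. Send a
unit electrical current from $i_0$ to $j_0$ through $\G-e_0$, with unit
resistances, and return it through $e_0$. This defines a circulation $J$. Put
$r=\sum_eJ_e^2$. Each other edge of the class separates $i_0$ from $j_0$ in
$\G-e_0$, so it carries the whole current. Hence $r\ge\ell$.

The effective resistance between $i_0$ and $j_0$ in $\G-e_0$ is $r-1$. We can
thus normalize the potential $p$ so that $0=p_{j_0}\le p_i\le p_{i_0}=r-1$
for all $i$. For $e\ne e_0$ let $I_e$ be the interval between $p_i$ and
$p_j$, and let $I_{e_0}=[r-1,r]$. Each $I_e$ has length $|J_e|$. A unit
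current crosses every level of the potential, always downwards, so
\begin{equation}\label{eq:unit}
\sum_{e:\,s\in I_e}|J_e|=1\qquad\text{for almost every }s\in[0,r].
\end{equation}
In particular $|J_e|\le1$ for all $e$.

Define $\psi(s)=\frac r{2\pi}\exp(2\pi\mathrm{i}s/r)$ and $z_i=\psi(p_i)$.
Because $\psi(r)=\psi(0)$, the values of $\psi$ at the ends of $I_e$ are the
values of $\vz$ at the ends of $e$, also for $e=e_0$. The function $\psi$ is
$1$-Lipschitz, so $\sum_e|z_i-z_j|^2\le r$. Treating real and imaginary parts
separately, we get $\Var_w(\vz)\le ar$.

Let $\xi$ be the $w$-weighted mean of $\vz$. Since $\int_0^r\psi=0$,
\[
\int_0^r|\psi-\xi|\ge\frac{2\pi}r\Big|\int_0^r(\psi-\xi)\bar\psi\Big|
=\frac{r^2}{2\pi}.
\]
To bound the integral from above, use \eqref{eq:unit} and compare each point
of $I_e$ with the nearer end of $I_e$:
\begin{align*}
\int_0^r|\psi-\xi|
&=\sum_e|J_e|\int_{I_e}|\psi-\xi|
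\le\frac12\sum_{(e,i)\in\bE}J_e^2\,|z_i-\xi|+\frac14\sum_e|J_e|^3\\
&\le\frac12\Big(\sum_e\frac{J_e^2}{h_e}\Big)^{1/2}\Var_w(\vz)^{1/2}+\frac r4
\le\frac r2\sqrt{ab}+\frac r4 .
\end{align*}
The second line uses $|J_e|\le1$ and the Cauchy--Schwarz inequality.
Therefore $\ell\le r\le\pi(\sqrt{ab}+\frac12)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:product}]
Put $x=\sqrt{ab\,\delta_c/2}$. We have to show that $x\ge1/C$.
Lemma~\ref{lem:levels} states that $x^2\ge1-4\ell\sqrt{2\delta_c}$.
Lemma~\ref{lem:series} gives $\ell\le\frac{3\pi}2\sqrt{ab}$, so
$4\ell\sqrt{2\delta_c}\le12\pi x$. Hence $x^2+12\pi x\ge1$, which forces
$x>1/40$. These are the two bounds in \eqref{eq:C}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gaps}]
A function on the core extends to $\G$ with the same value of
$\vz^\top L\vz$, by making it constant along each attached tree. No extension
has a smaller value. This shows that $\delta\le\delta_0$, and that $\G$ and
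its core have the same cycle gap. From now on we may assume that $\G$ is its
own core.

Since $d^c\le d$, we have $\delta\le\delta_c$, with equality when there are
no bridges. The indicator of a component of $(\V,\E\setminus\E_c)$ is
nonconstant and changes only across edges of $\E_c$. It therefore satisfies
$\vz^\top L\vz\le2\Var_{d^c}(\vz)$, which gives $\delta_c\le2$.

Under the last hypothesis, $2\le d_i^c+2d_i/3$ at every vertex. Let
$k(\cS)$ be the number of edges leaving $\cS\subseteq\V$. The bridges inside
$\cS$ form a forest, so $\sum_{i\in\cS}(d_i-d_i^c)\le2|\cS|+k(\cS)$. Hence
\begin{equation}\label{eq:vol}
\sum_{i\in\cS}d_i\le6\sum_{i\in\cS}d_i^c+3k(\cS).
\end{equation}
Choose $\vz$ with $\vz^\top L\vz=1$ and $\Var_d(\vz)=1/\delta$. Let $\xi$ be
its $d^c$-weighted mean, and put $y_i=(z_i-\xi)^2$ and
$V=\sum_id_iy_i\ge1/\delta$. Integrate \eqref{eq:vol} over the level sets of
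$y$, and estimate the boundary term as in \eqref{eq:cs}. This gives
\[
V\le6/\delta_c+3\sqrt{2V}\le6/\delta_c+V/2+9 .
\]
Thus $1/\delta\le12/\delta_c+18\le48/\delta_c$.
\end{proof}

\section{Proof of Theorem~\ref{th:rate}}\label{app:rate}

Fix $\vrho$ and its inner product. For complex $\kappa$ with $\re\kappa>0$
define, on $\K$,
\begin{equation}
M_\kappa=\tB\tA_\kappa,\qquad
\tA_\kappa=(\kappa I-\hQ)(\kappa I+\hQ)^{-1},\qquad
U(\kappa)=\min_{\lambda\in\operatorname{spec}M_\kappa}(1-\re\lambda).
\end{equation}
For real $\kappa$, this is the operator $M$ of the penalties $\kappa\vrho$.
Taking real parts of the eigenvalues in \eqref{eq:TA} shows that
\begin{equation}\label{eq:tauU}
1-\tau_A(\kappa\vrho,\gamma)\le U(\kappa)
\qquad(\kappa>0,\ 0<\gamma\le2).
\end{equation}
We use Vesentini's theorem \cite{Vesentini,Ransford}: \emph{if $\Phi$ is a
holomorphic matrix valued function on a plane domain, then $\log\spr\Phi$ is
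subharmonic.}

\begin{lemma}\label{lem:super}
The function $U$ is continuous, nonnegative and superharmonic on the half
plane $\re\kappa>0$. Along the positive real axis,
\begin{equation}\label{eq:ends}
\limsup_{\kappa\to\infty}\kappa\,U(\kappa)\le\frac2a,\qquad
\limsup_{\kappa\to0}\frac{U(\kappa)}\kappa\le\frac2b .
\end{equation}
\end{lemma}
\begin{proof}
The operator $\tA_\kappa$ is normal, and its eigenvalues
$(\kappa-q)/(\kappa+q)$, with $q\ge0$, lie in the closed unit disk. So
$\|M_\kappa\|\le1$ and $U\ge0$. Since
$U(\kappa)=1-\log\spr\exp(M_\kappa)$, it is continuous and superharmonic.

For $\kappa>0$ let $X(\kappa)$ be the operator of Lemma~\ref{lem:block} for
the penalties $\kappa\vrho$. Then
\[
U(\kappa)\le\min_{\lambda\in\operatorname{spec}M_\kappa}|1-\lambda|
=\frac{2}{\spr(I+X(\kappa))}.
\]
By the scaling rule, $\kappa^{-1}(I+X(\kappa))\to X_1\oplus0$ as
$\kappa\to\infty$, and $\kappa(I+X(\kappa))\to0\oplus X_2$ as $\kappa\to0$.
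Continuity of the spectral radius gives \eqref{eq:ends}.
\end{proof}

\begin{lemma}\label{lem:potential}
Let $F\subset(0,\infty)$ be a finite union of compact intervals with
$\mu=\int_Fds/s>0$. If $U\ge\beta\ge0$ on $F$, then
\begin{equation}
\beta\sqrt{ab}\le1+\log(1+4/\mu).
\end{equation}
\end{lemma}
\begin{proof}
Consider the Green potential
\[
P(\kappa)=\int_F\log\Big|\frac{\kappa+s}{\kappa-s}\Big|\,\frac{ds}s .
\]
Its density is bounded and compactly supported, so $P$ is continuous on
$\mathbb{C}$. It is harmonic on $\Omega=\{\re\kappa>0\}\setminus F$, vanishes
on the imaginary axis, and tends to zero at infinity. For $\kappa>0$ and
$s=\kappa e^y$ the kernel equals $\log\coth(|y|/2)$, which is at most
$\log(1+2/|y|)$. This bound decreases in $|y|$, so
\[
P(\kappa)\le2\int_0^{\mu/2}\log\Big(1+\frac2y\Big)dy
=\mu\int_0^1\log\Big(1+\frac4{\mu t}\Big)dt
\le\mu\Big(1+\log\Big(1+\frac4\mu\Big)\Big)\equiv\bar P .
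\]
The function $U-\beta P/\bar P$ is superharmonic on $\Omega$. Its lower limit
is nonnegative on $F$, on the imaginary axis and at infinity. By the minimum
principle, $U\ge\beta P/\bar P$ on $\Omega$.

Along the real axis, $\kappa P(\kappa)\to2\int_Fds$ as $\kappa\to\infty$, and
$P(\kappa)/\kappa\to2\int_Fs^{-2}ds$ as $\kappa\to0$. Comparison with
\eqref{eq:ends} gives
\[
\beta\int_Fds\le\frac{\bar P}a,\qquad
\beta\int_F\frac{ds}{s^2}\le\frac{\bar P}b .
\]
By the Cauchy--Schwarz inequality, the product of the two integrals is at
least $\mu^2$. Hence $\beta\mu\sqrt{ab}\le\bar P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
(i) Put $\beta=\Lambda C\sqrt{2\delta_c}$. Theorem~\ref{th:product} gives
$\beta\sqrt{ab}\ge2\Lambda$. The set of $\kappa$ that satisfy
\eqref{eq:gain} is open, and $U>\beta$ on it by \eqref{eq:tauU}. For every
finite union of compact intervals in this set, Lemma~\ref{lem:potential}
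gives $\mu\le4/(e^{2\Lambda-1}-1)$. Such unions exhaust the set.

(ii) Let $s_0=(1-\tau_A)/2\le1/2$, which we may assume to be positive. For
$s>0$ consider the self-adjoint operator
\[
R(s)=\hQ-sB-s^{-1}B^\perp\qquad\text{on }\K .
\]
If $R(s)\vx=\bm0$ with $\vx\ne\bm0$, then \eqref{eq:cayley} gives
$(I-M)\vn=s(I+M)\vn$ for $\vn=(I+\hQ)\vx$. So $M$ has the eigenvalue
$(1-s)/(1+s)$, and \eqref{eq:tauU} gives $s_0\le s$. Thus $R(s)$ is
nonsingular for $0<s<s_0$. For small $s$ its quadratic form is positive
definite on $\K_1$ and negative definite on $\K_2$. By continuity, $R(s)$ has
exactly $\dim\K_1=|\V|-1$ positive eigenvalues for all $s\in(0,s_0)$.

By \eqref{eq:dd}, the nonzero eigenvalues of $\hQ$ are the numbers $1/h_e$.
Since $R(s)\succeq\hQ-s^{-1}I$ for $s\le1$, the count above forces
$s_0\le h_{(|\V|)}$. Put $q=1/h_{(1)}=\|\hQ\|$, and note that $b\le q$.

If $a\le4q$, then $\sqrt{ab}\le2q$, and so
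$s_0\le2(h_{(|\V|)}/h_{(1)})/\sqrt{ab}$.

If $a>4q$, choose a unit vector $\vv\in\K_1$ with
$\langle\vv,\hQ\vv\rangle=1/a$. For $\vx=\alpha\vv+\vy$ with $\vy\in\K_2$, we
have $\langle\vx,\hQ\vx\rangle\le2\alpha^2/a+2q\|\vy\|^2$, and hence
$\langle\vx,R(2/a)\vx\rangle\le0$. These vectors form a subspace of
codimension $|\V|-2$, so $R(2/a)$ has at most $|\V|-2$ positive eigenvalues.
Therefore $s_0\le2/a\le1/\sqrt{ab}$.

In both cases $1-\tau_A\le4(h_{(|\V|)}/h_{(1)})/\sqrt{ab}$, and
Theorem~\ref{th:product} gives \eqref{eq:pointwise}.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

We begin with equal penalties. The tuning and the eigenvalues in the next
lemma are those of \cite{FB}. We include a proof because we need the bound on
every graph, together with a bound on $\HH$.

\begin{lemma}\label{lem:uniform}
Let all penalties equal $\rho\in(0,\rho^\star]$, where
$\rho^\star=2\sqrt{1-(1-\delta)_+^2}$. Put
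$\sigma=\sqrt{(2-\rho)/(2+\rho)}$, $\gamma=4/(3-\sigma)$ and $\tau=\gamma-1$.
Then
\begin{equation}
\tau_A\le\tau\le\frac2{2+\rho},\qquad \HH\le\frac{3+\tau^2}{1-\tau^2}.
\end{equation}
For $\rho=\rho^\star$ we have
$\tau=\bar\tau(\delta)\le(1+\sqrt{2\delta})^{-1}$.
\end{lemma}
\begin{proof}
Put $\omega=\sqrt{1-\rho^2/4}=2\sigma/(1+\sigma^2)$, so that
$\omega\ge1-\delta$. A direct calculation gives
$\tau=(1+\sigma)/(3-\sigma)=(1+\rho/(1+\omega))^{-1}$, which proves the
statements about $\tau$ alone.

Let $\Sigma$ exchange the two coordinates of each edge. Then $\tA$ equals $1$
where $\Sigma=1$, and $-\sigma^2$ where $\Sigma=-1$. By the standard
decomposition for two self-adjoint involutions \cite{Halmos}, $\K$ is an
orthogonal sum of lines and planes that are invariant under $\tB$ and
$\Sigma$, with both operators traceless on each plane.

On a line, $\tB=\Sigma=1$ is impossible, because only constant vectors are
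fixed by both. So $M$ equals $-1$ or $\pm\sigma^2$ there. On a plane, let
$\vv=S\vz$ be a unit vector fixed by $\tB$. Then $M$ has determinant
$\sigma^2$ and trace $(1+\sigma^2)\theta$, where
\[
\theta=\langle\vv,\Sigma\vv\rangle=1-\frac{\vz^\top L\vz}{\Var_d(\vz)}
\le1-\delta\le\omega .
\]
If $|\theta|\le\omega$, both eigenvalues have modulus $\sigma$. If
$\theta<-\omega$, both lie in $[-1,0]$. The map
$\lambda\mapsto1-\gamma/2+\gamma\lambda/2$ sends the disk
$|\lambda|\le\sigma$ and the interval $[-1,0]$ into the disk of radius
$\tau$. Hence $\tau_A\le\tau$.

It suffices to bound $\HH$ on each block, and the case of a line is clear. On
a plane, put $T_A$ in Schur form, with diagonal entries of moduli
$x,y\le\tau$ and off-diagonal entry $c$. The inequality
$\det(I-T_A^*T_A)\ge0$ reads $|c|^2\le(1-x^2)(1-y^2)$. The off-diagonal entry
of $T_A^t$ has modulus at most $|c|\sum_{s<t}x^sy^{t-1-s}$, and
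\[
\sum_{t\ge1}\Big(\sum_{s=0}^{t-1}x^sy^{t-1-s}\Big)^2
=\frac{1+xy}{(1-x^2)(1-y^2)(1-xy)} .
\]
Summing squared Frobenius norms gives
$\sum_t\|T_A^t\|^2\le(2+1+\tau^2)/(1-\tau^2)$ on the plane.
\end{proof}

In the orthonormal coordinates $\sqrt{\rho_{ei}}\,x_{ei}$, the operator $\tB$
has one block for each vertex and $\tA_\kappa$ has one block for each edge.
They are
\begin{equation}\label{eq:blocks}
\begin{aligned}
\tB^{(i)}&=2\bm p\bm p^\top-I,&
\bm p&=\big(\sqrt{\rho_{ei}/w_i}\big)_{e\ni i},\\
\tA^{(e)}_\kappa&=I-\frac{2\,\bm q\bm q^\top}{\kappa+\bm q^\top\bm q},&
\bm q&=\big(\rho_{ei}^{-1/2},\,-\rho_{ej}^{-1/2}\big).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:leaf}
Attach a new vertex $j$ to $i\in\V$ by an edge $e$, and extend $\vrho$ to
$\vrho'$ by $\rho'_{ei}=\varepsilon$ and $\rho'_{ej}=\varepsilon^2$. As
$\varepsilon\to0$,
\[
\tau_A(\kappa\vrho',\gamma)\to\max\{\tau_A(\kappa\vrho,\gamma),|1-\gamma|\},
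\]
uniformly in $\gamma\in(0,2]$ and in $\kappa$ on compact subsets of
$(0,\infty)$. If $\tau_A(\vrho,\gamma)<1$ and $\gamma<2$, then also
$\HH(\vrho',\gamma)\to\max\{\HH(\vrho,\gamma),(1-(1-\gamma)^2)^{-1}\}$.
\end{lemma}
\begin{proof}
Order the new coordinates as $(e,i),(e,j)$. By \eqref{eq:blocks},
$\tB'\to\tB\oplus\diag(-1,1)$ and
$\tA'_\kappa\to\tA_\kappa\oplus\diag(1,-1)$. Hence
$T_A'\to T_A\oplus(1-\gamma)I_2$, with the stated uniformity. The normalized
constant vector converges to the old one, so the orthogonal projections onto
the error spaces satisfy $P_{\K'}\to P_{\K}\oplus I_2$. The first claim
follows because $\tau_A=\spr(T_AP_{\K})$, and the spectral radius is
uniformly continuous on bounded sets of matrices. The second follows because
$\HH=\|\sum_t(T_A^tP_{\K})^*T_A^tP_{\K}\|$ is continuous wherever
$\tau_A<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Suppose that $\G$ has a cycle. For any $\vrho$, apply
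Lemma~\ref{lem:potential} with $F=[e^{-\eta},e^{\eta}]$, $\mu=2\eta$ and
$\beta=\min_FU$. With \eqref{eq:tauU} and Theorem~\ref{th:product}, this
gives the right side of \eqref{eq:mainrate}. Lemma~\ref{lem:time} gives
$\HH\ge\sqrt{ab}/4$, and Theorem~\ref{th:product} turns this into the left
side of \eqref{eq:maintime}.

For the other bounds, apply Lemma~\ref{lem:uniform} to the core, and put
$g=\sqrt{2\delta_0}$. The penalty $\rho^\star$ gives
$\tau=\bar\tau(\delta_0)\le1/(1+g)$ and
\[
\HH\le\frac{3+\tau^2}{1-\tau^2}\le3+\frac4{g(2+g)}\le3+\frac2g .
\]
For a tolerance $\eta$, use the penalty $e^{-\eta}\rho^\star$. Its multiples
$\rho$ allowed in \eqref{eq:robust} lie in
$[e^{-2\eta}\rho^\star,\rho^\star]$. Since $g\le\rho^\star\le2$, each of them
gives $1-\tau\ge\rho/4\ge e^{-2\eta}g/4$.

Now rebuild $\G$ from its core, one leaf at a time. We have $|1-\gamma|=\tau$
in Lemma~\ref{lem:uniform}, so by Lemma~\ref{lem:leaf} each step preserves
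all these bounds up to an arbitrarily small error.

If $\G$ is a tree, start instead from a single edge $e$ and take $\gamma=1$.
Then $B=I$ and $T_A=A$, which acts on $\K$ as $h_e/(1+h_e)$. This tends to
zero with the penalties. Lemma~\ref{lem:leaf} then gives
$\tau_A^\star(\eta)=0$ and $\HH^\star\le1$. The bound $\HH\ge1$ always holds.
\end{proof}

\section{Proof of Theorem~\ref{th:examples}}\label{app:examples}

\begin{proof}[Proof of part (i)]
Fix a vertex $o$ of the ring. Let
$Z_i=\operatorname{dist}(i,o)+\varepsilon$ and $\rho_{ei}=1/Z_i$. In the
coordinates of \eqref{eq:blocks}, $\tB$ exchanges the two coordinates at each
vertex, and $\bm q=(\sqrt{Z_i},-\sqrt{Z_j})$. Thus $\tB\tA_\kappa$ extends
continuously to $\varepsilon=0$, and we first study this limit. The two
coordinates at $o$ then decouple and contribute the eigenvalues $\pm1$. Let
$N_\kappa$ be the restriction of $\tB\tA_\kappa$ to the other coordinates.

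We claim that $N_1^{k-1}=0$. For $i\ne o$, define the level of $(e,i)$ as the
length of the path from $o$ to $i$ that avoids $e$. It lies in
$\{1,\dots,k-1\}$. Consider the basis vector $(e,i)$ of level $s$, with
$e=\{i,j\}$. Its image under $N_1$ has two terms. The off-diagonal entry of
$\tA_1^{(e)}$ gives a term at $j$ of level $s+1$, and this entry vanishes if
$j=o$. The diagonal entry $1-2Z_i/(1+Z_i+Z_j)$ gives a term at $i$ of level
$k-s$. If $s\ge k/2$, then $Z_i=Z_j+1$ and this entry vanishes. Otherwise
$k-s>s$. So $N_1$ strictly raises the level, which proves the claim.

Next we perturb $\kappa$. On the same coordinates let
$E_\kappa=(I-\tA_\kappa^2)^{1/2}$. Evaluating both sides on the eigenvectors
of $\hQ$ shows that
\[
\tA_\kappa-\tA_1=\zeta\,E_\kappa E_1,\qquad
\zeta=\sinh\big(\tfrac12\log\kappa\big).
\]
For unit vectors $\vv$ and $\vy$, expanding $N_\kappa^{k-1}-N_1^{k-1}$ gives
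\[
\langle\vy,N_\kappa^{k-1}\vv\rangle=\zeta\sum_{t=0}^{k-2}
\big\langle E_\kappa\tB(N_\kappa^*)^{k-2-t}\vy,\ E_1N_1^t\vv\big\rangle .
\]
For every $\vx$ we have $\|E_1\vx\|^2=\|\vx\|^2-\|N_1\vx\|^2$ and
$\|E_\kappa\tB\vx\|^2=\|\vx\|^2-\|N_\kappa^*\vx\|^2$. After the
Cauchy--Schwarz inequality, both sums of squares telescope and are at most
one. Hence $\|N_\kappa^{k-1}\|\le|\zeta|\le\eta$ when
$|\log\kappa|\le\eta\le1$, and so $\spr N_\kappa\le\eta^{1/k}$.

Take $\gamma=4/3$, so that $T_A=\frac13I+\frac23M$. At $\varepsilon=0$, the
second largest modulus of an eigenvalue of $T_A$ is at most
$\frac13+\frac23\eta^{1/k}$. This modulus is jointly continuous in
$(\varepsilon,\kappa)$, so letting $\varepsilon\to0$ proves the bound on
$\tau_A^\star(\eta)$. For $e^{-k}\le\eta\le1/2$ it gives
\[
1-\tau_A^\star(\eta)\ge\tfrac23(1-e^{-1})\,\frac{\log(1/\eta)}k .
\]
Since $\sqrt{2\delta}=2\sin(\pi/k)$ and $\delta_c=\delta$, the matching upper
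bound is \eqref{eq:mainrate}.
\end{proof}

\begin{proof}[Proof of part (ii)]
The Laplacian of the prism is $L_1+L_2$, where $L_1$ belongs to the cliques
and $L_2$ to the matching. These matrices commute. Their joint eigenvalues
orthogonal to the constants are
$(\lambda_1,\lambda_2)\in\{(0,2),(k,0),(k,2)\}$. The graph is $k$-regular, so
$\delta=2/k$. By \eqref{eq:maintime}, it remains to show that
$\HH^\star\le(1+o(1))\sqrt k/4$.

Use the penalty $2/\sqrt k$ at both ends of each clique edge, and $k^{1/4}$
at both ends of each matching edge. The corresponding values of $h_e$ are
$h_1=k^{-1/2}$ and $h_2=k^{1/4}/2$, and every vertex has the same weight
$w=(2+o(1))\sqrt k$. Hence $a=w/2$ and $b\le\max_e1/h_e=\sqrt k$. By
\eqref{eq:norms},
\[
1+\|Y\|^2=\max_{(\lambda_1,\lambda_2)}
\frac{w\,(\lambda_1/h_1+\lambda_2/h_2)}{(\lambda_1+\lambda_2)^2}
=\mathcal{O}(k^{1/4}).
\]
With $\gamma=2-k^{-1/8}$, Lemma~\ref{lem:time} gives
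$\HH\le(1+o(1))\sqrt k/4+\mathcal{O}(k^{3/8})$.
\end{proof}

\section{Proof of Theorem~\ref{th:gd}}\label{app:gd}

\begin{proof}
The graph has no vertex of degree one, so it has a cycle and equals its core.
By Lemma~\ref{lem:gaps}, $\delta=\delta_0\le\delta_c\le48\,\delta$. As in
\cite{FB}, we use the standard bounds
$d_{\min}\delta\le\lambda_-\le d_{\max}\delta$ and
$d_{\max}\le\lambda_+\le2d_{\max}$. They give
\[
\frac{\delta}{2\Delta}\le\frac{\lambda_-}{\lambda_+}\le1-\tau_G^\star
\le\frac{2\lambda_-}{\lambda_+}\le2\delta .
\]
Substitute these inequalities into \eqref{eq:mainrate} and
\eqref{eq:maintime}. The constants are absolute because $C\le40$,
$\delta\le2$, and $1+\log(1+2/\eta)\le4\log(2/\eta)$ for $0<\eta\le1$.
\end{proof}

\end{document}
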